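\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{Gradient Descent Avoids Strict Saddles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a half-page, self-contained proof of the theorem of Lee, Simchowitz, Jordan and Recht that randomly initialized gradient descent almost surely does not converge to a strict saddle. One explicit quadratic form takes the place of the Stable Manifold Theorem.
\end{abstract}

\section{Introduction}

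A badly initialized gradient method can converge to a saddle point, but a randomly initialized one is rarely seen to do so. The standard explanation is a theorem of Lee, Simchowitz, Jordan and Recht \cite{lee2016}. Its statement belongs in a first course on optimization, while its proof depends on the theory of invariant manifolds. This paper proves it from calculus, linear algebra and the basic properties of Lebesgue measure.

Suppose that $f:\R^d\to\R$ is $C^2$ with $L$-Lipschitz gradient, and run the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\alpha\nabla f(x_k).
\end{equation}
A \emph{strict saddle} is a point at which the gradient vanishes and the Hessian has a negative eigenvalue. The theorem of \cite{lee2016} reads:
\begin{quote}
If $0<\alpha<1/L$ and $x_0$ is drawn from a distribution with a density, then the iterates \eqref{eq:gd} converge to any given strict saddle with probability zero.
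\end{quote}
We prove this statement with no additional hypothesis. In particular, the Hessian may be singular and need not be Lipschitz. The idea is that a map which expands all distances by a factor greater than one cannot send a compact set of positive diameter into itself. Near a strict saddle the gradient step is such a map, provided that squared distance is measured by a suitable quadratic form, which is allowed to take negative values.

\subsection{Related work}

The proof in \cite{lee2016} shows that the gradient step is a diffeomorphism and then invokes the center-stable manifold theorem \cite{hirsch1977,shub1987}. The same theorem underlies the extensions to non-isolated saddles \cite{panageas2017}, other first-order methods \cite{lee2019} and longer steps \cite{schaeffer2019}.

Several later papers prove the invariant manifold theorem that they need. Panageas, Piliouras and Wang \cite{panageas2019} do so for vanishing step sizes, Cheridito, Jentzen and Rossmannek \cite{cheridito2022} for singular Jacobians, and Qiu, Ma, Milzarek and Zhang \cite{qiu2026} for stochastic recursions. Mu\c{s}at and Boumal \cite{musat2026} give a complete treatment for time-dependent maps. They split the space into two invariant subspaces, cut off the nonlinearity, show that the graph transform contracts a space of Lipschitz functions, and prove that the distance to the resulting graphs grows along trajectories. All of these arguments construct a graph containing the bad initial points. Ours constructs no graph, and so needs no cutoff, function space or fixed point theorem.

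The ideas we use are classical. Proving instability with a quadratic form that solves a linear matrix equation goes back to Lyapunov \cite{lyapunov1892}, and the discrete-time equation is named after Stein \cite{stein1952}. Indefinite forms evaluated on the difference of two trajectories appear in the work of Lewowicz \cite{lewowicz1980}, Smith \cite{smith1986} and Zgliczy\'nski \cite{zgliczynski2009}; see also \cite{anikushin2020}. Our inequality \eqref{eq:expand} is a \emph{cone condition} of the kind studied there. In optimization, the closest argument is due to Jin, Ge, Netrapalli, Kakade and Jordan \cite{jin2017}. Assuming a Lipschitz Hessian, they bound the width of the region where perturbed gradient descent stalls by comparing two runs whose starting points differ along a direction of most negative curvature.

Finally, the principle that two trajectories which stay near a fixed point cannot differ in an unstable direction is the uniqueness half of the stable manifold theorem. It is usually proved by splitting the difference into two components, estimating each one, and iterating inside an invariant cone. Our contribution is to use this half alone, and to reduce it to one matrix identity and one maximization, with no splitting and no iteration. We are not aware of an earlier proof of saddle avoidance in this form.

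\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls two facts about null sets. Section~\ref{sec:intuition} motivates the quadratic form and is not used in the proofs. Section~\ref{sec:main} proves the theorem and then recovers several of its known extensions. Section~\ref{sec:conclusion} discusses the limits of the method.

\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm. The function $f:\R^d\to\R$ is always $C^2$, with $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$. The gradient map and its Jacobian are
\[
g(x)=x-\alpha\nabla f(x),\qquad Dg(x)=I-\alpha\nabla^2 f(x).
\]
Thus $x_k=g^k(x_0)$, and $g^{-k}(E)$ denotes the preimage of a set $E$ under $g^k$. A \emph{null set} is a set of Lebesgue measure zero. The law of $x_0$ is absolutely continuous, so it gives probability zero to null sets. All balls have positive radius.

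\begin{definition}[Strict Saddle]
A point $x^*$ is a strict saddle if $\nabla f(x^*)=0$ and $\nabla^2 f(x^*)$ has a negative eigenvalue. The set of all strict saddles is denoted by $C$.
\end{definition}

\begin{definition}[Trapped Set]
The trapped set of a closed ball $B$ consists of the points whose trajectories never leave it:
\[
S(B)=\bigcap_{k\ge0}g^{-k}(B).
\]
\end{definition}

The set $S(B)$ is compact because $g$ is continuous, and $g$ maps it into itself. We need two standard facts about null sets.
\begin{enumerate}
\item[(N1)] \emph{A compact set that meets every line parallel to a vector $v\ne0$ in at most one point is null.} This is Fubini's theorem, integrating along $v$ first.
\item[(N2)] \emph{If a map $h$ from a subset of $\R^d$ to $\R^d$ satisfies $\norm{h(x)-h(y)}\ge\kappa\norm{x-y}$ with $\kappa>0$, then preimages of null sets under $h$ are null.} Indeed, cover the null set by balls of small total volume, and note that the preimage of a ball of radius $r$ lies in a ball of radius $2r/\kappa$.
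\end{enumerate}

\section{Intuition}
\label{sec:intuition}

Suppose first that the Hessian at the critical point $x^*$ is negative definite. On a small ball $B$ around $x^*$, the gradient map multiplies squared distances by at least some $c>1$. Since it maps $S(B)$ into itself, the squared diameter $m$ of $S(B)$ satisfies $m\ge cm$. So $m=0$, and only $x^*$ is trapped.

At a saddle some distances shrink. The remedy is to count the shrinking directions with a negative sign. Take Nesterov's example $f(s,t)=\frac12s^2+\frac14t^4-\frac12t^2$ \cite[Section 1.2.3]{nesterov2004}, with $0<\alpha<1$, for which
\[
g(s,t)=\big((1-\alpha)s,\ (1+\alpha)t-\alpha t^3\big).
\]
Let $B$ be the ball of radius $\frac12$ about the origin. On $B$, one step shrinks differences in $s$ and stretches differences in $t$ by at least $1+\alpha/4$. Hence the form $q(s,t)=t^2-s^2$ satisfies
\[
q\big(g(x)-g(y)\big)\ge(1+\alpha/4)^2\,q(x-y)\qquad\text{for }x,y\in B.
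\]
The diameter argument now gives $q(x-y)\le0$ for all trapped $x$ and $y$. No two trapped points lie on the same vertical line, so the trapped set has no area.

In general the nonlinear terms couple the coordinates, and we need an inequality with room to absorb them. If $A=Dg(x^*)$ is diagonal with entries $a_i$, and $q(u)=\sum_i w_iu_i^2$, then
\[
q(Au)-c\,q(u)=\sum_i w_i(a_i^2-c)u_i^2 .
\]
The weights $w_i=1/(a_i^2-c)$ make the right side equal to $\norm{u}^2$, which is the room required. A zero eigenvalue of the Hessian gives $a_i^2=1<c$. It receives a negative weight and needs no separate treatment.

\section{Main Results}
\label{sec:main}

\begin{theorem}[Theorem 4.1 of \cite{lee2016}]
\label{thm:main}
Suppose that $f$ is $C^2$ with $L$-Lipschitz gradient, that $0<\alpha<1/L$, and that $x^*$ is a strict saddle. Then
\[
\Pr\big(\lim_k x_k=x^*\big)=0.
\]
\end{theorem}

The theorem reduces at once to a local statement, which is proved in Section~\ref{sec:local}.

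\begin{proposition}
\label{prop:local}
Every strict saddle $x^*$ is the center of a closed ball $B$ whose trapped set $S(B)$ is null.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A trajectory converging to $x^*$ stays in $B$ from some time on, so it starts in $\bigcup_{k\ge0}g^{-k}(S(B))$. The triangle inequality gives $\norm{g(x)-g(y)}\ge(1-\alpha L)\norm{x-y}$. By (N2), each set in this countable union is null.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\label{sec:local}

The symmetric matrix $A=Dg(x^*)=I-\alpha\nabla^2f(x^*)$ has a unit eigenvector $v$ with eigenvalue $\lambda>1$. Choose $c\in(1,\lambda^2)$ that is not an eigenvalue of $A^2$, and set
\[
M=(A^2-cI)^{-1},\qquad q(u)=u^TMu.
\]
Since $A$ commutes with $M$, and $Mv=v/(\lambda^2-c)$, we have
\begin{equation}\label{eq:stein}
A^TMA=cM+I\qquad\text{and}\qquad q(v)>0.
\end{equation}

By continuity, there is an $\epsilon>0$ such that $\norm{G^TMG-A^TMA}\le1$ for every matrix $G$ with $\norm{G-A}\le\epsilon$. By \eqref{eq:stein}, every such $G$ satisfies $G^TMG\succeq cM$. Let $B$ be a closed ball centered at $x^*$ on which $\norm{Dg-A}\le\epsilon$. For $x,y\in B$ we have $g(x)-g(y)=G(x-y)$, where $G=\int_0^1Dg(y+t(x-y))\,dt$ is within $\epsilon$ of $A$. Therefore
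\begin{equation}\label{eq:expand}
q\big(g(x)-g(y)\big)\ge c\,q(x-y)\qquad\text{for all }x,y\in B.
\end{equation}

Let $m$ be the maximum of $q(x-y)$ over $x,y$ in the compact set $S(B)$, which contains $x^*$. Since $g$ maps $S(B)$ into itself, \eqref{eq:expand} at a maximizing pair gives $m\ge cm$, and so $m\le0$. But $q(tv)>0$ for $t\ne0$. Hence every line parallel to $v$ meets $S(B)$ at most once, and $S(B)$ is null by (N1). \qed

\subsection{Further consequences of the proof}

The proof of Theorem~\ref{thm:main} is complete. The results below are known, in the same or closely related forms, through invariant manifold theory. We include them to show that they also follow from the argument above. The first is due to Panageas and Piliouras \cite{panageas2017}; the case of countable $C$ is in \cite{lee2016}.

\begin{corollary}
\label{cor:all}
If $0<\alpha<1/L$, then $\Pr(\lim_kx_k\in C)=0$. If moreover every critical point is a strict saddle or a local minimizer, then almost surely $\lim_kx_k$ is a local minimizer whenever it exists.
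\end{corollary}

\begin{proof}
The interiors of the balls given by Proposition~\ref{prop:local} cover $C$. Since $\R^d$ is second countable, the interiors of countably many of these balls $B_i$ already cover $C$. A trajectory converging to a point of $C$ eventually stays in some $B_i$, so it starts in the null set $\bigcup_{i,k}g^{-k}(S(B_i))$. For the second claim, the limit of a trajectory is fixed by $g$ and is therefore a critical point.
\end{proof}

The symmetry of $A$ served only to write $M$ explicitly. Without it we obtain the Euclidean case of the general theorem of \cite{lee2019}, which is applied there to the proximal point method and to coordinate descent. As in \cite{schaeffer2019,cheridito2022,musat2026}, the Jacobian may be singular on a null set.

\begin{theorem}
\label{thm:general}
Let $g:\R^d\to\R^d$ be any $C^1$ map with $\det Dg\ne0$ almost everywhere. Call a fixed point $x^*$ unstable if $Dg(x^*)$ has a complex eigenvalue of modulus greater than one. Then the points whose trajectories converge to an unstable fixed point form a null set.
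\end{theorem}

\begin{proof}
Let $x^*$ be unstable, let $A=Dg(x^*)$, and let $Aw=\lambda w$ with $|\lambda|>1$ and $0\ne w\in\mathbb{C}^d$. The linear operator $M\mapsto A^TMA$ on real symmetric matrices has finitely many eigenvalues. Choose $c\in(1,|\lambda|^2)$ different from all of them. Then $A^TMA=cM+I$ has a real symmetric solution $M$, and the form $q(u)=u^TMu$ satisfies
\[
q(\operatorname{Re}w)+q(\operatorname{Im}w)=\bar w^TMw=\frac{\norm{w}^2}{|\lambda|^2-c}>0.
\]
So \eqref{eq:stein} holds with $v=\operatorname{Re}w$ or $v=\operatorname{Im}w$, and the rest of Section~\ref{sec:local} applies unchanged.

Next, suppose that the smallest singular value $\sigma$ of $Dg(z)$ is positive. On a ball about $z$ where $\norm{Dg-Dg(z)}\le\sigma/2$, we have $\norm{g(x)-g(y)}\ge\frac{\sigma}{2}\norm{x-y}$. Countably many such balls cover almost all of $\R^d$, so (N2) shows that preimages of null sets under $g$ are null. The covering argument of Corollary~\ref{cor:all} finishes the proof.
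\end{proof}

A single form can also serve all step sizes at once. This handles varying steps, including vanishing ones, which are the subject of \cite{panageas2019,musat2026}.

\begin{proposition}
\label{prop:steps}
Fix step sizes $\alpha_k\in(0,1/L)$ with $\sum_k\alpha_k=\infty$, and let $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$. Then $\Pr(\lim_kx_k\in C)=0$.
\end{proposition}

\begin{proof}
Let $x^*\in C$ and $H=\nabla^2f(x^*)$. Choose $\gamma\in(0,-\lambda_{\min}(H))$ with $H+\gamma I$ invertible, and set $M=-(H+\gamma I)^{-1}$ and $q(u)=u^TMu$. Then $q(v)>0$ for an eigenvector $v$ belonging to $\lambda_{\min}(H)$. For every $\alpha\in(0,1/L)$, factoring a difference of squares gives
\[
(I-\alpha H)M(I-\alpha H)-(1+\alpha\gamma)^2M=\alpha\big((2+\alpha\gamma)I-\alpha H\big)\succeq\alpha I.
\]
Replacing both factors $I-\alpha H$ by $I-\alpha K$, with $K$ symmetric and $\norm{K}\le L$, changes the left side by at most $4\alpha\norm{M}\norm{K-H}$ in norm. Let $B$ be a closed ball about $x^*$ on which $\norm{\nabla^2f-H}\le1/(4\norm{M})$. If two trajectories $(x_k)_{k\ge n}$ and $(y_k)_{k\ge n}$ stay in $B$, then taking $K$ to be the average Hessian on the segment from $y_k$ to $x_k$ gives
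\[
q(x_{k+1}-y_{k+1})\ge(1+\alpha_k\gamma)^2\,q(x_k-y_k)\qquad\text{for }k\ge n.
\]
The left side is bounded and $\prod_{k\ge n}(1+\alpha_k\gamma)=\infty$, so $q(x_n-y_n)\le0$. By (N1), the compact set of points whose trajectories, started at time $n$, stay in $B$ is null. By (N2), so is its preimage under the first $n$ steps. Take the union over $n$ and over a countable cover of $C$, as in Corollary~\ref{cor:all}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Saddle avoidance follows from the identity $A^TMA=cM+I$. The term $I$ absorbs the nonlinearity, the factor $c>1$ forces $q\le0$ on differences of trapped points, and one direction with $q>0$ makes the trapped set null. The bound $\alpha<1/L$ enters the proof of Theorem~\ref{thm:main} only in carrying this null set back to time zero.

The stable manifold theorem gives more than is needed for this purpose, and we do not recover the rest: our argument produces no invariant manifold and says nothing about smoothness. It also gives no bound on the time needed to reach a minimizer. Step sizes chosen by line search are not covered, since two nearby points may then take steps of different lengths. It would be interesting to know which adaptive rules still admit an inequality like \eqref{eq:expand}.

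\begin{small}
\begin{thebibliography}{99}

\bibitem{anikushin2020}
M.~Anikushin.
Inertial manifolds and foliations for asymptotically compact cocycles in Banach spaces.
arXiv:2012.03821, 2020.

\bibitem{cheridito2022}
P.~Cheridito, A.~Jentzen, and F.~Rossmannek.
Gradient descent provably escapes saddle points in the training of shallow ReLU networks.
arXiv:2208.02083, 2022.

\bibitem{hirsch1977}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub.
\emph{Invariant Manifolds}.
Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan.
How to escape saddle points efficiently.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem{lee2019}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
First-order methods almost always avoid strict saddle points.
\emph{Mathematical Programming}, 176:311--337, 2019.

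\bibitem{lee2016}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
Gradient descent converges to minimizers.
arXiv:1602.04915, 2016.

\bibitem{lewowicz1980}
J.~Lewowicz.
Lyapunov functions and topological stability.
\emph{Journal of Differential Equations}, 38:192--209, 1980.

\bibitem{lyapunov1892}
A.~M. Lyapunov.
\emph{The General Problem of the Stability of Motion}.
Kharkov, 1892. English translation, Taylor \& Francis, 1992.

\bibitem{musat2026}
A.-A. Mu\c{s}at and N.~Boumal.
A non-autonomous center-stable set theorem for saddle avoidance in optimization.
arXiv:2603.02782, 2026.

\bibitem{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{panageas2017}
I.~Panageas and G.~Piliouras.
Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions.
In \emph{Innovations in Theoretical Computer Science}, 2017.

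\bibitem{panageas2019}
I.~Panageas, G.~Piliouras, and X.~Wang.
First-order methods almost always avoid saddle points: The case of vanishing step-sizes.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{qiu2026}
J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang.
Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework.
arXiv:2608.03001, 2026.

\bibitem{schaeffer2019}
H.~Schaeffer and S.~G. McCalla.
Extending the step-size restriction for gradient descent to avoid strict saddle points.
arXiv:1908.01753, 2019.

\bibitem{shub1987}
M.~Shub.
\emph{Global Stability of Dynamical Systems}.
Springer, 1987.

\bibitem{smith1986}
R.~A. Smith.
Massera's convergence theorem for periodic nonlinear differential equations.
\emph{Journal of Mathematical Analysis and Applications}, 120:679--708, 1986.

\bibitem{stein1952}
P.~Stein.
Some general theorems on iterants.
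\emph{Journal of Research of the National Bureau of Standards}, 48:82--83, 1952.

\bibitem{zgliczynski2009}
P.~Zgliczy\'nski.
Covering relations, cone conditions and the stable manifold theorem.
\emph{Journal of Differential Equations}, 246:1774--1819, 2009.

\end{thebibliography}
\end{small}

\end{document}
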